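# A Short Analysis of Online MAP Inference for Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Bhaskara, Karbasi, Lattanzi and Zadimoghaddam (NeurIPS 2020). The theorem says that their ONLINE-DPP algorithm maintains $k$ vectors of nearly maximum volume, up to a factor $(k+\log(1/\eta))^{O(k)}$ and an additive error $\eta$. Its memory, update time and recourse do not depend on the length of the stream. We prove all four guarantees for the same algorithm and parameters, with a smaller approximation factor. The proof follows one regularized determinant and bounds it by Hadamard's inequality in the basis that the greedy algorithm builds.

## 1 Introduction

Determinantal point processes (DPPs) are a standard way to model diversity in machine learning [Kulesza and Taskar, 2012]. Items are represented by vectors in $\mathbb R^d$, and a set $T$ of items has probability

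$$\Pr(T)\propto\det(V_TV_T^\top)=\mathrm{vol}^2(T),$$

where the rows of $V_T$ are the vectors of $T$. The maximum a posteriori (MAP) configuration of size $k$ is therefore the set of $k$ vectors with the largest volume.

Bhaskara et al. [2020] study this problem online. The vectors arrive one at a time, a stored vector is never deleted, and the reported solution should change rarely. Their main result (Theorem 3.2 of that paper) is that an additive error $\eta$ allows all of this with $\mathrm{poly}(k,\log(1/\eta))$ stored vectors.

Their proof first shows that the stored vectors approximately preserve the largest distance to every $(k-1)$-dimensional subspace. For this, it turns leverage scores into minimum-norm linear combinations, transfers those combinations between $\mathbb R^d$ and the subspace, and applies a packing lemma inside the subspace. An inductive exchange argument then passes from distances to volumes, checking at each step that the distances stay above a threshold. Finally, the analysis of local search by Mahabadi et al. [2019] relates the output to the best stored set.

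This paper replaces that chain by a direct comparison between the optimum and the greedy solution on the stored vectors. Our contributions are the following.

- **A proof from two elementary lemmas.** Both concern $F_\delta(X)=\det(I+\delta^{-2}\sum_{x\in X}xx^\top)$. The algorithm accepts a vector when it more than triples $F_\delta$ and there is room for it (Lemma 3.3). Hadamard's inequality bounds $F_\delta$ from above (Lemma 3.4). At one suitable scale $\delta$, this bound shows both that the algorithm never runs out of room and that the greedy solution is nearly optimal.
- **A smaller approximation factor.** With $\alpha$ as in (4) below, we obtain $2(2\alpha)^k$, where the original proof gives $(3k)^{2k}\alpha^k$. (See Theorem 3.1.)

The only outside facts we use are the matrix determinant lemma, Hadamard's inequality, the AM–GM inequality and basic properties of positive definite matrices.

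### 1.1 Related work

We know of no other proof of the theorem. The ingredients of ours come from three lines of work.

**Submodular maximization.** The function $\log F_\delta$ is monotone and submodular. Lemma 3.3 is the threshold argument of Badanidiyuru et al. [2014], who also treat regularized log-determinants. A constant-factor guarantee for $\log F_\delta$ does not give a multiplicative guarantee for volume. We instead keep the additive form of their argument and choose $\delta$ so that the size limit is never reached.

**Ridge leverage scores.** Cohen et al. [2016] control online ridge leverage scores through the growth of a determinant. The packing lemma of Bhaskara et al. [2020] does the same, and our numerical estimate for $|S_\delta|$ follows theirs. Splitting a log-determinant into leading directions and a tail is familiar from bounds on information gain [Srinivas et al., 2010]. Matching the ridge parameter to a low-rank residual appears in Cohen et al. [2017].

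**Coresets and greedy selection.** The route from distances to volumes is due to Mahabadi et al. [2019], and Indyk et al. [2018] give a spectral route. Later online coresets based on leverage scores include those of Woodruff and Yasuda [2022] and Esfandiari et al. [2024]. The latter is the closest. It preserves distances to subspaces by a different algorithm, and its analysis rests on a bound for sums of online rank-$k$ ridge leverage scores. We need no coreset for distances, so we neither use nor reprove Theorem 3.4 of Bhaskara et al. [2020]. From the greedy algorithm [Çivril and Magdon-Ismail, 2009] we use only inequality (1), the defining property of pivoted orthogonalization [Businger and Golub, 1965].

## 2 Preliminaries

Fix $1\le k\le d$. Let $\mathcal V$ be the part of the stream seen so far, with repeated vectors counted as distinct elements. We write $\mathrm{OPT}$ for the largest volume of $k$ elements of $\mathcal V$, or $0$ if there are fewer than $k$. Logarithms are to base 2, and in asymptotic bounds each logarithm is read as at least 1.

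**Greedy heights.** Let $S$ be a finite set of vectors. For $i=1,\dots,k$, the greedy algorithm picks a vector $g_i\in S$ farthest from $\mathrm{span}(q_1,\dots,q_{i-1})$. Call this distance $h_i$, and let $q_i$ be the unit vector along the component of $g_i$ orthogonal to that span. If no vector of $S$ lies outside the span, set $h_i=0$ and let $q_i$ be any unit vector orthogonal to it. Extend $q_1,\dots,q_k$ to an orthonormal basis of $\mathbb R^d$. By construction, $h_1\ge\dots\ge h_k$ and

$$\sum_{j\ge i}\langle u,q_j\rangle^2\le h_i^2\qquad\text{for all }u\in S\text{ and }i\le k. \tag{1}$$

If $h_k>0$, the greedy solution $G=\{g_1,\dots,g_k\}$ has volume $h_1\cdots h_k$. *Local search* [Mahabadi et al., 2019] starts from $G$. It exchanges a chosen vector for another vector of $S$ as long as this multiplies the volume by at least $1+\epsilon$, for a constant $\epsilon>0$.

**The potential.** For $\delta>0$ and a finite set $X$, let

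$$F_\delta(X)=\det\Big(I_d+\delta^{-2}\sum_{x\in X}xx^\top\Big).$$

For $v\notin X$, the matrix determinant lemma gives

$$\frac{F_\delta(X\cup\{v\})}{F_\delta(X)}=1+v^\top\Big(\delta^2I_d+\sum_{x\in X}xx^\top\Big)^{-1}v. \tag{2}$$

This ratio is at least 1. It does not increase as $X$ grows, because inversion reverses the order on positive definite matrices. Also, if $|T|=k$, then

$$\mathrm{vol}^2(T)\le\det(\delta^2I_k+V_TV_T^\top)=\delta^{2k}F_\delta(T). \tag{3}$$

## 3 Online volume maximization

We state the theorem and reduce it to one inequality in Section 3.1. We prove that inequality in Section 3.2.

### 3.1 Additive error algorithm

**Normalization.** As in the original theorem, all vectors have norm at most 1, so all volumes are at most 1. We take $0<\eta<1$, since any output is acceptable for larger $\eta$. If the norms are instead bounded by $B\ge1$, one runs the algorithm on the vectors $v_t/B$ with error $\eta/B^k$.

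**Theorem 3.1** (Bhaskara et al. [2020], Theorem 3.2, with a smaller factor). *Let $L$ and $\alpha$ be as in (4). ONLINE-DPP has the following properties.*

1. *At every time, its output $\mathcal S$ satisfies*
$$\mathrm{OPT}\le\max\{\eta,\ 2(2\alpha)^k\,\mathrm{vol}(\mathcal S)\}\le(k+\log(1/\eta))^{O(k)}\,\mathrm{vol}(\mathcal S)+\eta.$$
2. *It stores $O(k^3\log^2k+k\log^2(1/\eta))$ vectors.*
3. *Each arrival takes time $O(L\cdot T_{\rm ridge}(kL)+k^3\log k\cdot L^2\,T_{\rm vol}(k))$. Here $T_{\rm ridge}(kL)$ is the cost of one ridge leverage score against $O(kL)$ vectors, and $T_{\rm vol}(k)$ is the cost of one volume of $k$ vectors.*
4. *The output changes $O(\log(1/\eta)+k\log k+k\log\log(1/\eta))$ times in total.*

The parameters are those of the original paper:

$$\gamma=\frac{\eta^2}{(64k)^{2k}},\qquad L=\log\frac1\gamma,\qquad \alpha=8\sqrt{k\log(8/\gamma)},\qquad \tau=\frac{\eta}{(3k)^{2k}\alpha^k}. \tag{4}$$

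The set of scales is $\mathcal D=\{\gamma/2,\gamma,2\gamma,\dots\}\cap(0,1/2]$. The algorithm keeps one set $S_\delta$ per scale. We call $S_\delta$ *full* if $|S_\delta|\ge4k\log(4/\delta)$.

---

**Algorithm 1** ONLINE-DPP [Bhaskara et al., 2020]

Start with every $S_\delta$ empty and with an empty candidate $Q$, whose volume counts as $0$. When $v$ arrives:

1. For each $\delta\in\mathcal D$, let $M_\delta=\delta^2I_d+\sum_{u\in S_\delta}uu^\top$. Add $v$ to $S_\delta$ if $S_\delta$ is not full and $v^\top M_\delta^{-1}v>2$.
2. If $S=\bigcup_\delta S_\delta$ has grown, run greedy on $S$. If $h_k>0$, continue with local search to obtain $S'$, and set $Q\leftarrow S'$ if $\mathrm{vol}(S')\ge2\,\mathrm{vol}(Q)$.
3. Once some $S'$ has had volume at least $\tau$, output $\mathcal S=Q$. Until then, output the first $k$ vectors of the stream.

---

**Remark.** Two points of notation differ from the original paper. Its pseudocode prints the test with $(M_\delta M_\delta^\top)^{-1}$, but the ridge leverage score that it names and analyzes (in its Lemma 3.6) is the one in step 1. It also defines OPT as a squared volume and uses it as a volume in the proof. Since volumes are at most 1, part 1 covers both readings.

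**Space complexity.** Every scale is at least $\gamma/2$, so

$$|S_\delta|\le4k\log(8/\gamma)+1\le m,\qquad\text{where } m:=5k\log(8/\gamma). \tag{5}$$

There are at most $L+1$ scales, and each $M_\delta$ is represented by $S_\delta$. The algorithm therefore stores $O(kL^2)$ vectors.

The main step is the following inequality. From now on, $h_1,\dots,h_k$ are the greedy heights of the current set $S$.

**Theorem 3.2.** *At every time, $\mathrm{OPT}\le\max\{\eta,\ (2\alpha)^kh_1\cdots h_k\}$.*

*Proof of Theorem 3.1.* For part 1, suppose that $\mathrm{OPT}>\eta$. Then Theorem 3.2 gives $h_k>0$. Local search only increases the volume, so its latest result satisfies

$$\mathrm{vol}(S')\ge h_1\cdots h_k\ge\mathrm{OPT}/(2\alpha)^k>\tau.$$

Hence the output is $Q$, and step 2 ensures $\mathrm{vol}(Q)\ge\mathrm{vol}(S')/2$. This proves the first inequality.

Since $L=2\log(1/\eta)+2k\log(64k)$, the number $\alpha$ is polynomially bounded in $k+\log(1/\eta)$, which gives the second inequality. Substituting this value of $L$ into $O(kL^2)$ gives part 2. Parts 3 and 4 are short counts, carried out in Section A. □

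### 3.2 Analysis with a single potential

The first lemma restates the acceptance rule in terms of $F_\delta$.

**Lemma 3.3.** *For every $\delta\in\mathcal D$, we have $F_\delta(S_\delta)\ge3^{|S_\delta|}$. If $S_\delta$ is not full, then $\mathrm{OPT}^2\le3^k\delta^{2k}F_\delta(S_\delta)$.*

*Proof.* By (2), each accepted vector multiplies $F_\delta(S_\delta)$ by more than 3, and $F_\delta(\emptyset)=1$.

If $S_\delta$ is not full, it never was. So every $v\in\mathcal V\setminus S_\delta$ had ratio (2) at most 3 when it arrived, and the same holds against every superset of the current $S_\delta$. Take any $T\subseteq\mathcal V$ of size $k$ and add its elements to $S_\delta$ one at a time. This gives $F_\delta(T)\le F_\delta(S_\delta\cup T)\le3^kF_\delta(S_\delta)$. Now apply (3). □

The second lemma says that, for large enough $\delta$, only the $k$ greedy directions matter to $F_\delta$.

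**Lemma 3.4.** *Let $X\subseteq S$ have $s$ elements, and let $\delta>0$ satisfy $\delta^2\ge sh_k^2$. Then*

$$\text{(a)}\quad F_\delta(X)\le3\Big(1+\frac{s}{k\delta^2}\Big)^k,\qquad\qquad\text{(b)}\quad\delta^{2k}F_\delta(X)\le3\prod_{i=1}^k(\delta^2+sh_i^2).$$

*Proof.* Put $a_j=\sum_{x\in X}\langle x,q_j\rangle^2$. By (1), $\sum_{j>k}a_j\le sh_k^2\le\delta^2$. Hadamard's inequality bounds the determinant of a positive definite matrix by the product of its diagonal entries. Apply it in the basis $q_1,\dots,q_d$, and use $1+t\le e^t$ for the indices $j>k$:

$$F_\delta(X)\le\prod_{j=1}^d\Big(1+\frac{a_j}{\delta^2}\Big)\le e\prod_{i=1}^k\Big(1+\frac{a_i}{\delta^2}\Big).$$

Part (a) follows from AM–GM and $\sum_i a_i\le s$. Part (b) follows from $a_i\le sh_i^2$, which holds by (1). □

*Proof of Theorem 3.2.* Let $\delta$ be the first term of the sequence $\gamma/2,\gamma,2\gamma,\dots$ with $\delta^2\ge mh_k^2$. We claim that

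$$\mathrm{OPT}^2\le9^k\prod_{i=1}^k(\delta^2+mh_i^2). \tag{6}$$

If $\delta>1/2$, the right side exceeds 1 and the claim holds. Otherwise $\delta\in\mathcal D$, and by (5), Lemma 3.4 applies to $X=S_\delta$. Write $y=|S_\delta|/k$. Lemmas 3.3 and 3.4(a) give, after taking $k$th roots,

$$3^y\le3(1+y/\delta^2).$$

If $S_\delta$ were full, we would have $y\ge4\log(4/\delta)\ge12$, and therefore

$$3^y\ge2^{y/2}\cdot2^{y/2}\ge y\cdot16/\delta^2>3(1+y/\delta^2).$$

So $S_\delta$ is not full. Lemmas 3.3 and 3.4(b) now give (6), since $3^{k+1}\le9^k$.

It remains to evaluate (6).

- *Suppose $\delta>\gamma/2$.* By the choice of $\delta$, we have $\delta^2<4mh_k^2\le4mh_i^2$ for every $i\le k$. Hence $\mathrm{OPT}^2\le(45m)^k(h_1\cdots h_k)^2$, and $45m=225k\log(8/\gamma)\le(2\alpha)^2$.

- *Suppose $\delta=\gamma/2$.* The last factor in (6) is at most $2\delta^2\le\gamma^2$, and each of the others is at most $2m$. The inequality $\log z\le z$ at $z=(8/\gamma)^{1/k}$ gives $m\le5k^2(8/\gamma)^{1/k}$. Hence
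$$\mathrm{OPT}^2\le(18m)^k\gamma^2\le8(90k^2)^k\gamma\le(64k)^{2k}\gamma=\eta^2.\qquad\square$$

## 4 Conclusion

At each scale, ONLINE-DPP is a threshold algorithm for a regularized determinant. At the scale selected by the last greedy height, Hadamard's inequality bounds this determinant, and that bound controls both the number of accepted vectors and the optimum. The proof uses local search only through $\mathrm{vol}(S')\ge\mathrm{vol}(G)$. The exchanges can therefore be omitted, which keeps all the guarantees and lowers the second term of the running time to $O(k^2L^2\,T_{\rm vol}(k))$.

# Supplementary Material

## A Running time and recourse

We prove parts 3 and 4 of Theorem 3.1. The counts are those of Bhaskara et al. [2020], except that we derive the bound on the number of exchanges from Lemma 3.4.

**Running time.** Step 1 computes at most $L+1$ ridge leverage scores, each against $O(kL)$ vectors. In step 2, greedy takes $O(k|S|)$ volume computations, and so does each search for an exchange.

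Exchanges occur only when $h_k>0$. In that case, for any $T\subseteq S$ of size $k$, inequality (3) and Lemma 3.4(b) with $\delta^2=kh_k^2$ give

$$\mathrm{vol}^2(T)\le3\prod_{i=1}^k(kh_k^2+kh_i^2)\le3(2k)^k\,\mathrm{vol}^2(G).$$

Local search therefore stops after $O(k\log k)$ exchanges. Since $|S|=O(kL^2)$, step 2 takes $O(k^3\log k\cdot L^2)$ volume computations. This proves part 3.

**Recourse.** The output switches once from the first $k$ vectors to $Q$, and at that moment $\mathrm{vol}(Q)\ge\tau/2$. Each later change at least doubles $\mathrm{vol}(Q)$, which never exceeds 1. The number of changes is thus at most

$$1+\log(2/\tau)=2+\log(1/\eta)+2k\log(3k)+k\log\alpha=O\big(\log(1/\eta)+k\log k+k\log\log(1/\eta)\big).$$

This proves part 4. □
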